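\documentclass[american]{elsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{babel}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\newcommand{\eps}{\varepsilon}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\begin{frontmatter}

\title{Storing Random Spike Patterns with Nearly the Fewest Connections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How many connections does a recurrent network need to exhibit prescribed patterns of precisely timed spikes? We study $N\to\infty$ integrate-and-fire oscillators whose leak is bounded above and below, with arbitrary bounded positive delays. The patterns are periodic Poisson patterns of total duration $N^{\alpha}$, $0<\alpha<1$, with $M$ spikes in all. Every spike must be reproduced within a small fixed tolerance $\delta$. First, we give a polynomial-time method that, with high probability, stores all patterns as coexisting stable periodic orbits of one inhibitory network with at most
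\[
\Bigl(\ln\frac1\delta+O\bigl(\ln\ln\tfrac1\delta\bigr)\Bigr)\frac{M}{(1-\alpha)\ln N}
\]
connections. There are no hidden neurons. Suitable values of the couplings and driving currents are fixed before the patterns are drawn, and the basins have radius at least a fixed power of $1/N$. Second, we show that the leading term is optimal among all comparably stable networks whose couplings, of either sign, come from $N^{o(1)}$ predetermined values. Third, in the designed networks a vanishing fraction of the neurons forms a recurrent core that drives all the others.
\end{abstract}
\end{frontmatter}

\section{How many connections does a spike pattern need?}

Patterns of precisely timed spikes recur in neural recordings, and one would like to know which networks can generate them. Memmesheimer and Timme \cite{MT06,MT06PRL} treated this as a design problem. They showed that a prescribed periodic pattern generically imposes one equation per spike, and many inequalities, on the coupling strengths.

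They also asked which of the admissible networks are cheapest \cite[Sec.~5]{MT06}. When they minimized the $L_1$ norm of the couplings numerically, the number of connections was typically of the order of the number of equations. In their example, one strongly connected component drove all remaining neurons, which had no outgoing connections. They suggested that biological networks might minimize the number of connections subject to their dynamics. The value of this minimum was left open, as was the combination of low cost with stability.

Here we determine the minimum to leading order for long random patterns, a fixed small timing tolerance $\delta$, and synapses that take $N^{o(1)}$ predetermined values. If each of $N$ neurons fires about $T=N^{\alpha}$ spikes, the number of spikes that one connection can support is
\begin{equation}
\frac{\ln(N/T)}{\ln(1/\delta)},
\label{eq:law}
\end{equation}
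up to a factor that tends to one when first $N\to\infty$ and then $\delta\to0$. The numerator is the information in the choice of one presynaptic neuron. The denominator is the information in one spike time. Thus essentially all information in the wiring diagram can be expressed as spike timing in stable orbits. In particular, far fewer connections than spikes suffice. Our networks need driving currents that grow with $N$, as in balanced networks \cite{VS96}, and the basin radius we prove is polynomially small.

The main obstacle is recurrence. Errors of size $\delta$ change the order of events, so a neuron designed for the prescribed input trains may fail on the actual ones. Removing these errors everywhere would be too expensive. We therefore let a small core reproduce its trains almost exactly, at a high cost per neuron. The prescribed trains of the core then serve as a random codebook, from which every other neuron selects its inputs at nearly the information-theoretic cost.

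Section~\ref{sec:model} defines the model. Section~\ref{sec:main} states the results and proves the lower bound. Section~\ref{sec:close} turns approximate solutions into stable orbits. Sections~\ref{sec:core} and~\ref{sec:per} design the core and the remaining neurons. Section~\ref{sec:manual} lists the steps of the method, and Section~\ref{sec:concl} concludes.

Earlier work on spike sequences mostly adjusts the strengths of given connections. The theory in \cite{MROS14} gives $0.1$--$0.3$ spikes per synapse for feed-forward networks. Stable recurrent storage has been found numerically \cite{SC19,AL24}, and a constant number of bits per connection has been proved in discrete time \cite{ML20}. These works use other synapse models and count all available synapses, whereas we count those that are built. That the choice of partners can store information is an established idea \cite{SHC02,CMS04}, and binary associative memories can reach order $\log N$ bits per synapse in this way \cite{KPS10}. We know of no corresponding result for spike timing in a recurrent network in continuous time.

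Several ideas in the proof come from elsewhere. Stability rests on the fact that inhibitory neurons with concave rise functions average timing perturbations \cite{JMT08,MT10}. We select inputs by rejection sampling from a common list \cite{HJMR10} and add them in stages, as in sparse regression codes \cite{VST14}. The stages follow F\"ollmer's drift \cite{F85,L13}; coding along a diffusion also appears in \cite{TSHM22}. Remaining errors are removed by successively smaller stages, in the spirit of \cite{KR98}.

\section{Model networks and patterns}\label{sec:model}

\subsection{Neurons and interactions}

We use the membrane potential form of the model in \cite{MT06}. Between events,
\begin{equation}
dV_l/dt=I_l+f(V_l),\qquad l\in\{1,\dots,N\},
\label{eq:model}
\end{equation}
where the \emph{drive} $I_l>\gamma_1$ is constant and $f\in C^1(\mathbb R)$ is fixed, with
\[
f(0)=0,\qquad -\gamma_1\le f'\le-\gamma_0<0 .
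\]
The rise functions are then concave. The leaky integrate-and-fire neuron is $f(V)=-\gamma V$. When $V_m$ reaches or exceeds $1$, neuron $m$ sends a spike and is reset to $0$. After a delay $\tau_{lm}\in(0,\tau_{\max}]$ the spike changes $V_l$ by $\eps_{lm}$. Simultaneous pulses are added. A neuron that reaches threshold just as a pulse arrives fires first. A \emph{connection} is a pair $(l,m)$ with $\eps_{lm}\ne0$.

The \emph{net input} $W$ of a neuron is its integrated drive plus the pulses received. In the absence of resets, $dV=f(V)\,dt+dW$. We write $W(J)$ for the increment of $W$ over an interval $J$.

\begin{lem}\label{lem:kernel}
Let $V,\tilde V$ evolve on $[s,t]$ without resets, with net inputs $W,\tilde W$. Then
\[
V(t)-\tilde V(t)=k(s)\bigl(V(s)-\tilde V(s)\bigr)+\int_s^t k\,d(W-\tilde W),
\]
where $k(s')=\exp(-\int_{s'}^t\gamma)$ for a function $\gamma$ with values in $[\gamma_0,\gamma_1]$. For any such kernel and any path $D$,
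\[
\Bigl|\int_s^tk\,dD\Bigr|\le C\sup\{|D(J)|:J\subset[s,t],\ |J|\le1\},
\]
where $C$ depends only on $\gamma_0$.
\end{lem}

Indeed, $V-\tilde V$ solves a linear equation with $\gamma=-(f(V)-f(\tilde V))/(V-\tilde V)$. For the bound, cut $[s,t]$ into unit intervals starting from $t$, integrate by parts on each, and sum a geometric series. Taking $\tilde V=\tilde W=0$ gives a representation of $V$ itself.

\subsection{Random patterns and their storage}

We prescribe $P\ge1$ patterns of a common integer period $T_0$, where
\begin{equation}
T_0\ge\ln^3N,\qquad T:=PT_0=N^{\alpha+o(1)},\qquad 0<\alpha<1 .
\label{eq:scaling}
\end{equation}
Let $\TT$ be the disjoint union of $P$ circles of length $T_0$. The prescribed trains $X_1,\dots,X_N$ are independent Poisson processes of rate one on $\TT$. They contain $M=(1+o(1))NT$ spikes.

\begin{defn}\label{def:store}
A network \emph{stores} a pattern with precision $\delta$ and radius $\kappa\le N^{-4}$ if it has a periodic orbit with the following properties.

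(i) Its period is within $1/N$ of $T_0$. For each neuron, the prescribed spikes in $[0,T_0)$ can be matched one-to-one with consecutive spikes forming one period of the orbit, such that matched times differ by at most $\delta$.

(ii) Let $t_*$ be any time more than $N^{-3}$ away from all sending and reception times. At $t_*$, change each potential, and the sending time of each spike in transit, by at most $\kappa$, keeping potentials below threshold. Then no later spike is lost or added, each is displaced by at most $1/N$, and the displacements converge to a common value.
\end{defn}

An event has \emph{high probability} if its probability tends to one, and \emph{overwhelming probability} if it fails with probability smaller than every power of $1/N$. Positive constants $c,C$ do not depend on $N$ and may change from line to line. Throughout, $N$ is large.

\section{The minimal number of connections}\label{sec:main}

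\subsection{Upper and lower bound}

\begin{thm}\label{thm:design}
There are $C_*,\delta_0>0$, depending only on $\gamma_0$ and $\gamma_1$, with the following property. Fix $\delta\le\delta_0$, assume (\ref{eq:scaling}), and let arbitrary delays in $(0,\tau_{\max}]$ be given, independently of the patterns. A randomized polynomial-time method returns, with high probability, a network that stores all $P$ patterns with precision $\delta$ and radius $N^{-30}$ and has at most
\[
\Bigl(\ln\frac1\delta+C_*\ln\ln\frac1\delta\Bigr)\frac{M}{(1-\alpha)\ln N}
\]
connections. Moreover:

(a) All connections are inhibitory, and their strengths take $O(\ln N)$ values.

(b) Only a core of at most $N^{1-c}$ neurons has outgoing connections.

(c) There is one drive and one list of input strengths for core neurons, and one for the others, apart from a fixed weak input from neuron $1$ to every other neuron. These values are chosen independently of the patterns. The patterns determine only which neurons form the core and which neuron supplies each input.
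\end{thm}

Running time is counted in operations on real numbers, random draws, and evaluations of the flow of (\ref{eq:model}) and of functions that do not depend on $N$.

\begin{thm}\label{thm:lower}
Fix $\delta<1/2$, $\beta\ge0$ and $C'\ge4$, and assume (\ref{eq:scaling}). Before the patterns are drawn, fix for each pair $(l,m)$ a list of at most $N^{\beta+o(1)}$ allowed values of $(\eps_{lm},\tau_{lm})$ in $[-N^{C'},N^{C'}]\times(0,\tau_{\max}]$. Fix also a list of at most $N^{C'}$ allowed drives. With high probability, every network built from these lists that stores all patterns with precision $\delta$ and radius $N^{-C'}$ has at least
\[
\Bigl(\ln\frac{e}{2\delta}-o(1)\Bigr)\frac{M}{(1-\alpha+\beta)\ln N}
\]
connections.
\end{thm}

The networks of Theorem~\ref{thm:design} belong to the case $\beta=0$. This gives the precise form of (\ref{eq:law}).

\begin{cor}
For lists with $\beta=0$ that contain the values used in Theorem~\ref{thm:design}, and radius $N^{-30}$, the minimal number $E$ of connections satisfies, with high probability,
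\[
E\,\ln(N/T)/M=\ln(1/\delta)+O(\ln\ln(1/\delta)).
\]
\end{cor}

Even lists of polynomial length can lower $E$ by at most a constant factor.

\subsection{Counting networks}

We prove Theorem~\ref{thm:lower}. Fix $x>0$. There are at most $(eN^2/E)^E$ sets of at most $E=\lfloor xNT/\ln N\rfloor$ connections. The number of allowed networks with at most $E$ connections is therefore at most
\[
\exp\bigl((x(1-\alpha+\beta)+o(1))NT\bigr).
\]
With high probability $M=(1+o(1))NT$, and each pattern has at most $CN$ spikes in $[-\tau_{\max}-1,5]$. Assume this, and let a network store the patterns.

For each pattern we record a cue. There are $O(N^2)$ events in $[2,3]$, so some multiple $t_*$ of $N^{-4}$ in this interval is allowed in Definition~\ref{def:store}(ii). Record $t_*$, together with the potentials and the sending times of spikes in transit, rounded down to multiples of $N^{-C'}$. The potentials are at least $-N^{C}$, since only polynomially many pulses have arrived since the last reset. Record also, to accuracy $1/N$, the prescribed spikes whose partners precede $t_*$; they lie in $[0,4]$. Finally, record the number of remaining spikes of each neuron. There are $\exp(O(PN\ln N))=\exp(o(NT))$ possibilities for all cues together.

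Running the network from the rounded states yields a list of $M$ labeled times that matches the patterns within $\delta+1/N$. For a fixed list, the Poisson probability of such a match is at most $e^{-NT}(2\delta+2/N)^M$. The sum over all networks and cues tends to zero if $x(1-\alpha+\beta)<\ln(e/2\delta)$. This proves Theorem~\ref{thm:lower}.

\section{Stability: From approximate to exact patterns}\label{sec:close}

Put $B=6\ln N$ and $\mu=N^{-9}$. Consider a $T_0$-periodic pattern with at most $N^2$ spikes per period and interspike intervals of length at most $B$. For consecutive spikes $t<t'$ of a neuron, let $V$ start from $0$ at $t$ and receive the pulses of the pattern, ignoring the threshold. We call the pattern a \emph{near-solution with residual $\rho$} if for all such pairs:
\begin{itemize}
\item[(N1)] no pulse is received within $\mu$ of $t$ or $t'$;
\item[(N2)] $V(s^-)\le1-\mu$ at each reception time $s\in(t,t')$;
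\item[(N3)] $|V(t')-1|\le\rho$.
\end{itemize}

\begin{lem}\label{lem:close}
There is $C_0=C_0(\gamma_0,\gamma_1,\tau_{\max})$ with the following property. Suppose that $-N\le\eps_{lm}\le0$, $2\gamma_1+1\le I_l\le N$, and $\eps_{l1}=-N^{-10}$ for all $l\ne1$. Then every near-solution with residual $\rho=N^{-C_0-30}$ is stored with precision $1/N$ and radius $N^{-30}$.
\end{lem}

The \emph{parents} of a spike are the previous spike of the same neuron and the spikes received in between. Put $\mu'=N^{-20}$. Suppose the spikes preceding a spike $i$ are displaced by amounts $x_j$ with $|x_j|\le\mu'$. Shift the perturbed potential back in time by $\mu'$, so that its reset and its pulses are early by at most $2\mu'$.

By Lemma~\ref{lem:kernel}, the early reset changes the potential by at most $2N\mu'$. An early pulse contributes a negative amount until its unperturbed copy arrives, and at most $2\gamma_1N\mu'$ in modulus afterwards. So the perturbed potential exceeds $V$ by at most $N^{-16}$, and it is within $N^{-16}$ of $V$ after the last reception. Since $I_l+f(V)\ge1$ for $V\le2$, (N1)--(N3) show that the neuron receives the same pulses and then fires. Its displacement $\Phi_i(x)$ satisfies $|\Phi_i(0)|\le\rho$.

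The function $\Phi_i$ is piecewise $C^1$. It is continuous because simultaneous pulses commute. Delaying a pulse of strength $\eps<0$ by $ds$ lowers the potential after it by $(f(V+\eps)-f(V))\,ds\ge\gamma_0|\eps|\,ds$. Delaying the reset lowers the potential by $I_l\,ds$. These changes decay at rate at most $\gamma_1$, and the slope at threshold is at most $I_l$. The partial derivatives of $\Phi_i$ are thus nonnegative, and they sum to one by time translation invariance. Integrating them gives
\begin{equation}
\Phi_i(x)-\Phi_i(y)=\sum_jp_{ij}(x_j-y_j),\qquad p_{ij}\ge0,\quad\sum_jp_{ij}=1,
\label{eq:avg}
\end{equation}
where the sum runs over the parents and the weights depend on $x,y$. The previous spike has weight at least $e^{-2\gamma_1(t'-t)}$. A received spike of neuron $1$ has weight at least $\gamma_0N^{-11}e^{-2\gamma_1B}$.

Let $\Psi$ map the displacements in $[0,T_0)$ to those in $[T_0,2T_0)$. It commutes with common shifts, does not expand the maximum norm, and satisfies $\|\Psi(0)\|\le N^2\rho$. Read (\ref{eq:avg}) as a Markov chain that moves from a spike to one of its parents. Each entry of $\Psi^2(x)-\Psi^2(y)$ is then the mean of $x-y$ at the point where this chain enters $[0,T_0)$.

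Fix a spike $o$ of neuron $1$ at a time $t_o\in[T_0,T_0+B]$. The chain starts in $[2T_0,3T_0)$ and makes steps of length at most $B+\tau_{\max}$. It must therefore visit $(t_o+\tau_{\max},t_o+2\tau_{\max}+B]$. From there it can follow the earlier spikes of the same neuron until $o$ is a parent, and then move to $o$. By the bounds on the weights, this has probability at least $N^{-C_0}$ for a suitable $C_0$. Writing $\osc$ for maximum minus minimum, we obtain
\begin{equation}
\osc\bigl(\Psi^2(x)-\Psi^2(y)\bigr)\le(1-N^{-C_0})\osc(x-y).
\label{eq:contr}
\end{equation}

Since $\osc\Psi^2(0)\le4N^2\rho$, the map $\Psi^2$ is a contraction of $\{\osc x\le\mu'/4\}$ into itself, modulo shifts. Its fixed point $x^*$ has $\osc x^*\le4N^{-28}$. By uniqueness, $\Psi(x^*)$ is a shift of $x^*$, necessarily by less than $1/N$. This is the required orbit.

Now perturb the orbit as in Definition~\ref{def:store}(ii), with $\kappa=N^{-30}$. The change of a potential adds at most $\kappa$ to the right side of (\ref{eq:avg}), and only for the next spike of that neuron. All displacements relative to the orbit are therefore at most $(N+1)\kappa\ll\mu'$. Once every neuron has fired, their range over a period is nested from one period to the next, and by (\ref{eq:contr}) it shrinks to a point. This proves Lemma~\ref{lem:close}.

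\section{Network design: Selecting inputs and building the core}\label{sec:core}

\subsection{Selecting presynaptic neurons}

Fix $0<\xi<(1-\alpha)/8$, to be made small at the end, and put
\[
r=N^{-\xi}/T,\qquad R=N^{1-7\xi}/T .
\]
A train is \emph{separated} if its spikes are at least $r$ apart. The \emph{pool} consists of the first $\lfloor N^{1-4\xi}\rfloor$ neurons. The \emph{core} consists of the pool neurons with separated trains, and all other neurons form the \emph{periphery}. Set $\eps_{l1}=-N^{-10}$ for $l\ne1$.

By union bounds, the following hold with high probability, and we assume them. Every train has at most $2T$ spikes and no gap longer than $5\ln N$. Neuron $1$ belongs to the core. No pulse from neuron $1$ reaches another neuron within $N^{-5}$ of one of its prescribed spikes. Note that the pulses from neuron $1$ have total strength at most $N^{-9}$ per period.

To design the inputs of neuron $l$, condition on $X_l$ and $X_1$. The other pool neurons are the \emph{candidates}. Their trains as received by $l$, namely $X_m+\tau_{lm}$, are independent Poisson processes of rate one.

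For $u:\TT\to[-1,C]$ let $\PP_u$ be the Poisson law of rate $1+u$, and put
\[
\Lambda(X)=\frac{d\PP_u}{d\PP_0}(X)=e^{-\int u}\prod_{t\in X}(1+u(t)).
\]
To \emph{select an input with tilt $u$}, we inspect candidates not yet inspected for $l$ until one is accepted. A separated train is accepted with probability $\min(1,\Lambda/R)$, and any other train is rejected. The tilt may depend on earlier selections.

\begin{lem}\label{lem:select}
Suppose that either $\int u^2\le1$, or $\|u\|_\infty\le N^{-c}$ and $\frac12\int u^2\le(1-\xi)\ln R$. Then a candidate is accepted with probability at least $1/(2R)$. The accepted train $X$ has density at most $2$ with respect to $\PP_u$, and its intensity $1+\tilde u$ satisfies
\begin{equation}
|\tilde u-u|\le N^{-c}|u|+Cr .
\label{eq:bias}
\end{equation}
In the second case one can generate along with $X$ a train $X^0$ of law $\PP_0$ such that, on each interval of length one, $X\neq X^0$ with probability at most $N^{-c}$.
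\end{lem}

To see this, put $\varphi=\mathbf 1_{\rm separated}\min(1,R/\Lambda)$. The acceptance probability is $\EE_u\varphi/R$, and $X$ has law $\varphi\,\PP_u/\EE_u\varphi$. We have
\[
\EE_u\Lambda^{z}=\exp\int\bigl((1+u)^{1+z}-1-(1+z)u\bigr).
\]
In the first case $\EE_u\Lambda\le e$. In the second, $\EE_u\Lambda^\xi\le R^{\xi(1-\xi^2)+o(1)}$. Markov's inequality gives $\PP_u(\Lambda>R/C)\le N^{-c}$ for every fixed $C$. A train fails to be separated with probability at most $CTr$. Hence $\EE_u\varphi\ge1-N^{-c}$.

By the Mecke formula, the intensity at $t$ is $(1+u(t))\,\EE_u\varphi(X\cup\{t\})/\EE_u\varphi$. Adding the point $t$ affects separation with probability at most $Cr$. It changes $\min(1,R/\Lambda)$ by at most $|u(t)|$, and only if $\Lambda>R/C$. This gives (\ref{eq:bias}).

Finally, draw an independent $X'$ from $\PP_u$ and replace it by $X$ with probability $\varphi(X')$. The result has law $\PP_u$ and equals $X$ with probability at least $\EE_u\varphi$. Thin it where $u>0$ and add Poisson points where $u<0$ to obtain $X^0$. This proves the lemma.

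Each neuron will select $O(TN^{2\xi}\ln N)$ inputs. With overwhelming probability this takes $O(N^{1-5\xi}\ln N)$ inspections, so the pool is not exhausted. We may thus argue as if there were infinitely many candidates.

We use Bernstein's inequality in the following form, with $L=\ln^5N$. Let $D_1,\dots,D_n$, $n\le N$, be independent copies of $X$ or of $X-X^0$, viewed as counting measures. With overwhelming probability, for all intervals $J$ with $|J|\le1$,
\begin{equation}
\Bigl|\sum_iD_i(J)-n\,\EE D_1(J)\Bigr|\le L\bigl(\sqrt{nv}+1\bigr).
\label{eq:bern}
\end{equation}
Here $v$ bounds the second moment: $v=C|J|$ for $X$, and $v=N^{-c}$ for $X-X^0$. To obtain (\ref{eq:bern}), truncate each count at $\ln^2N$ and apply the inequality to intervals with ends on a grid of mesh $N^{-3}$. With overwhelming probability the truncation has no effect and no grid cell holds more than $\ln^2N$ points in total.

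\subsection{A core that is almost exact}

\begin{lem}\label{lem:core}
With overwhelming probability, each core neuron can be given $O(TN^{2\xi}\ln N)$ inhibitory inputs from the core such that its prescribed train satisfies (N1)--(N3), with $\rho$ as in Lemma~\ref{lem:close}.
\end{lem}

We use stages $j=1,\dots,j_*$, where $j_*=\lceil\log_2(N/\rho)\rceil$. Stage $j$ has $n=\lceil TN^{2\xi}\rceil$ inputs of strength $-e_j$, with $e_j=2^{-j}N^{-\xi/2}$. Put $S_j=e_j+\dots+e_{j_*}$ and $I=nS_1$, and assign the part $ne_j$ of the drive to stage $j$.

Identify an interspike interval with $[0,\Delta]$, so that $r\le\Delta\le B$. Put $g=\min(\Delta,1)$, $h=r/4$, and
\begin{align*}
u_+(t)&=\sqrt{h/\max(h,\min(t,1))}\quad\text{on }[0,\Delta-g/2),\\
u_-(t)&=\sqrt{h/\max(h,\Delta-t)}\quad\text{on }[\Delta-g/2,\Delta],
\end{align*}
both zero elsewhere. Stage $j$ uses the tilt $u=\theta_ju_+-u_-$, where $\theta_j$ depends on the interval and will lie between two positive constants. Thus inhibition is raised after a spike and lowered before the next one. No selected input arrives in $[\Delta-h,\Delta]$, since $u=-1$ there.

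Summing over intervals gives $\int u^2\le CTh\ln N\le1$, so Lemma~\ref{lem:select} applies. Since $|u|\ge c\sqrt h$, (\ref{eq:bias}) gives $\tilde u=(1+O(N^{-c}))u$. By (\ref{eq:bern}), the net input of stage $j$ on an interval $J$ with $|J|\le 1$ is
\begin{equation}
-e_jn\int_J\tilde u+O\bigl(e_jL(\sqrt{n|J|}+1)\bigr).
\label{eq:stagecore}
\end{equation}

\emph{Firing condition.} Put $D=n\sqrt{hg}$. For every kernel of Lemma~\ref{lem:kernel} on $[0,\Delta]$, both $n\int ku_\pm$ lie in $[cD,CD]$. Also $L(\sqrt{ng}+1)\le N^{-c}D$, because $nh\ge N^\xi/4$.

Let $F_j(\theta)$ be the value of $V(\Delta)$ under the input from neuron $1$, the actual input of the stages before $j$, and the input $-nS_j(\theta u_+-u_-)\,dt$ in place of the remaining stages. By Lemma~\ref{lem:kernel}, the difference quotients of $F_j$ lie in $[-CS_jD,-cS_jD]$. Choose $\theta_j$ with $F_j(\theta_j)=1$; bisection to accuracy $e_j$ is enough for what follows.

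We have $F_1(\theta)=nS_1\int k(u_--\theta u_+)+O(N^{-9})$ and $S_1D\to\infty$. Hence $\theta_1$ lies between two positive constants. By (\ref{eq:stagecore}) and Lemma~\ref{lem:kernel},
\[
|F_{j+1}(\theta_j)-1|\le N^{-c}e_jD .
\]
For $j<j_*$ we have $S_{j+1}\ge e_j/2$, so $|\theta_{j+1}-\theta_j|\le CN^{-c}$. There are $O(\ln N)$ stages, and by induction all $\theta_j$ stay between positive constants. For $j=j_*$ the same estimate gives (N3).

\emph{Silence after a spike.} Let $t\le\Delta-g/2$ and $\bar t=\min(t,1)$. Lemma~\ref{lem:kernel} and (\ref{eq:stagecore}) give
\[
V(t)\le S_1\Bigl(-cn\min\bigl(\bar t,\sqrt{h\bar t}\,\bigr)+CL\bigl(\sqrt{n\bar t}+1\bigr)\Bigr).
\]
This is negative for $t\ge h$ and at most $CS_1L^2=o(1)$ for $t\le h$.

\emph{Silence before a spike.} Let $t=\Delta-s$ with $s\le g/2$, and put $\psi=\min(s,\sqrt{hs})$. Write $V(\Delta)=k(t)V(t^-)+\int_{[t,\Delta]}k\,dW$. The integral is at least $cI\psi-N^{-9}$. For $s\le h$ this holds because no selected input arrives, and for $s\ge h$ it follows from (\ref{eq:stagecore}). Moreover, $1-k(t)\le\gamma_1s=o(I\psi)$, since $Ih\to\infty$. Therefore
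\[
k(t)\bigl(V(t^-)-1\bigr)\le\rho+N^{-9}-cI\psi\le-N^{-5}\qquad\text{for }s\ge N^{-5}.
\]
No pulse arrives with $s<N^{-5}$. This proves (N2), and (N1) on the left of each spike.

It remains to keep pulses out of the first $\mu$ time units after a spike. For this we also reject every candidate that has a pulse there. These intervals have total length at most $2T\mu\le N^{-8}$, so this is the same as replacing $u$ by $-1$ on them, up to a change of order $N^{-8}$ in $\ln R$. The condition $\int u^2\le1$ still holds. The main term of (\ref{eq:stagecore}) changes by $O(e_jnN^{-8})$, which is absorbed in the error term. All estimates above are unchanged, and Lemma~\ref{lem:core} follows.

\section{Network design: A periphery of nearly minimal cost}\label{sec:per}

\subsection{Restrictions between two firing times}

In this subsection, constants depend only on $\gamma_0$ and $\gamma_1$, and $\delta$ is small. Put
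\[
b=1/\lceil3/\delta\rceil,\qquad w=\sqrt b,\qquad\sigma^2=\ln(1/b),\qquad A=\frac{2+\gamma_1}{1-e^{-\gamma_0}} .
\]
Cut $\TT$ into bins of length $b$. If a peripheral neuron has $j$ prescribed spikes in a bin, replace them by the right ends of $j$ equal parts of the bin. These \emph{nominal times} cut $\TT$ into \emph{nominal intervals}. With high probability their lengths $\Delta$ lie in $[b/\ln N,B]$.

Let $\nu(\{\Delta\})$ be the mean number of nominal intervals of length $\Delta$ per unit time for a Poisson train on the line. Then $\nu$ is a probability measure on a countable set, all powers of $\Delta$ and $1/\Delta$ are integrable, and
\begin{equation}
\int\Delta\,d\nu=1,\qquad\int\Delta^{-1}d\nu\le2+\sum_{i\ge1}\frac{e^{-ib}}{i}\le C\sigma^2 .
\label{eq:nu}
\end{equation}
The $i$th term comes from intervals that span $i$ empty bins. For every fixed function $\psi$ of polynomial growth in $\Delta+1/\Delta$, with high probability all neurons satisfy
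\begin{equation}
\sum_{\text{nominal intervals}}\psi(\Delta)=T\int\psi\,d\nu+o(T).
\label{eq:lln}
\end{equation}
Indeed, after discarding lengths outside $[b/\ln N,B]$, one bin changes the sum by at most a power of $\ln N$, and the bounded differences inequality applies.

For a length $\Delta$ put $g=\min(\Delta,1)$ and $\omega=bg$. Let $\mathcal S(\Delta)$ be the set of continuous inputs $W$ on $[0,\Delta]$, $W(0)=0$, for which the solution of $dY=f(Y)\,dt+dW$, $Y(0)=0$, satisfies
\begin{equation}
\max_{[0,\Delta-\omega]}Y<1-2Aw,\qquad1+2Aw<\max_{[\Delta-\omega,\Delta]}Y<\frac32,\qquad|Y(\Delta)-1|<wg .
\label{eq:success}
\end{equation}

\begin{lem}\label{lem:tube}
There is $c_0>0$ such that the following holds with $\lambda=\lambda(\Delta)=c_0wg$. Suppose all pulses are inhibitory, the net input on a nominal interval is uniformly within $\lambda$ of a path in $\mathcal S(\Delta)$, and $|V(0)|\le Aw$. Then the neuron fires exactly once in the interval, during its last $\omega$ time units, and $|V(\Delta)|\le Aw$.
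\end{lem}

For small $c_0$, Lemma~\ref{lem:kernel} shows that the potential without resets is within $e^{-\gamma_0t}Aw+wg\le2Aw$ of $Y(t)$. Hence the first spike occurs in the last $\omega$ time units. From then on, the reset lowers the potential by an amount in $[e^{-\gamma_1\omega},1]$. This excludes a second spike and gives
\[
|V(\Delta)|\le e^{-\gamma_0\Delta}Aw+2wg+\gamma_1\omega\le Aw,
\]
because $1-e^{-\gamma_0\Delta}\ge(1-e^{-\gamma_0})g$.

Thus the restrictions separate into one for each nominal interval. Their cost is measured by the probability $p(\Delta)$ that a Brownian motion with variance $\sigma^2$ per unit time belongs to $\mathcal S(\Delta)$.

\begin{lem}\label{lem:prob}
$H:=\int\ln(1/p)\,d\nu\le\ln(1/\delta)+C\ln\ln(1/\delta)$.
\end{lem}

By the formulas of Girsanov and It\^o, the law of $Y$ has density
\[
\exp\Bigl(\frac1{\sigma^{2}}\int_0^{Y(\Delta)}f(v)\,dv-\frac12\int_0^\Delta\bigl(f'(Y)+\sigma^{-2}f(Y)^2\bigr)dt\Bigr)
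\]
with respect to the law of that Brownian motion. On paths with $|Y|\le4\sigma$ this density is at least $e^{-C(1+\Delta)}$. We use only such paths, and may therefore treat $\tilde Y=(1-2Aw-Y)/\sigma$ as a standard Brownian motion. It starts in $[1/(2\sigma),1/\sigma]$.

Brownian motion killed outside $(0,2)$ has transition density at least
\[
c\,xy\exp\bigl(-Ct-C(x-y)^2/t\bigr),\qquad x,y\in(0,1].
\]
For $t\le1$ this follows from the reflection formula on the half-line, since the bridge conditioned to stay positive remains below $2$ with probability at least $c$. For $t>1$ it follows by the Markov property. Hence $\tilde Y$ stays in $(0,2)$ until $\Delta-\omega$, and lies in $[\sqrt\omega,2\sqrt\omega]$ at that time, with probability at least
\[
c\,\sigma^{-1}\omega\exp\bigl(-C\Delta-C/(\sigma^2g)\bigr).
\]

In the final window, rescale time by $\omega$ and space by $\sqrt\omega$, and put $d=2A/(\sigma\sqrt g)$. The path must go below $-2d$ and end within $\sqrt g/\sigma$ of $-d$. Its endpoint density on this range is at least $ce^{-Cd^2}$. Given the endpoint, consider the polygon that passes through $-2d-2$ at time $1/2$. By the Cameron--Martin formula, the bridge stays within $1$ of this polygon with probability at least $ce^{-Cd^2}$. On this event $Y\le1+2Aw+3\sigma\sqrt\omega<3/2$, so (\ref{eq:success}) holds. Altogether,
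\[
p(\Delta)\ge c\,b\,g^{3/2}\sigma^{-2}\exp\bigl(-C\Delta-C/(\sigma^2g)\bigr).
\]
The lemma follows from (\ref{eq:nu}), with Jensen's inequality for $\int\ln(1/g)\,d\nu$.

\subsection{Groups of inputs as noisy controls}

We call $\frac12\int a^2$ the \emph{energy} of a control $a:\TT\to\mathbb R$. The next lemma converts energy into connections, at the rate of about one connection per $\ln R$ units.

\begin{lem}\label{lem:stage}
Fix an amplitude $s>0$ and a budget $K$ with $N^{-o(1)}\le K\le C$. Let $a$ have energy at most $KT$, with $|a|\le N^{o(1)}$. Select
\[
n=\bigl\lceil KT/((1-\xi)\ln R)\bigr\rceil
\]
inputs with tilt $u=-a/\sqrt n$ and strength $-s/\sqrt n$, and add $s\sqrt n$ to the drive. With overwhelming probability, the net input of this stage on every interval $J$ with $|J|\le B$ is
\begin{equation}
s\Bigl(\int_Ja+Z(J)+O(N^{-c})\Bigr).
\label{eq:ideal}
\end{equation}
Here $Z(J)=n^{-1/2}(n|J|-\mathcal N(J))$, and $\mathcal N$ is a Poisson process of rate $n$ that is independent of $X_l$ and of the earlier stages.
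\end{lem}

This is the second case of Lemma~\ref{lem:select}. Take $\mathcal N=\sum_iX_i^0$ and apply (\ref{eq:bern}) to $X_i-X_i^0$. The mean is given by (\ref{eq:bias}), and $\sqrt n\,r\le N^{-c}$.

The next lemma says that a set of Gaussian measure $p$ can be reached with energy close to $\ln(1/p)$.

\begin{lem}\label{lem:foll}
Let $G\subset\mathbb R^m$ be open, with standard Gaussian measure $p>0$, and let $\eta>0$. For all large $Q$ there are bounded continuous maps $\mathbf a_1,\dots,\mathbf a_Q$ of $\mathbb R^m$ with the following property. If $\Gamma_q$ are independent standard Gaussian vectors and
\begin{equation}
y_0=0,\qquad y_q=y_{q-1}+\mathbf a_q(y_{q-1})/Q+\Gamma_q/\sqrt Q,
\label{eq:euler}
\end{equation}
then $\sum_q\EE|\mathbf a_q(y_{q-1})|^2/(2Q)\le\ln(1/p)+\eta$ and $\EE\dist(y_Q,G)^2\le\eta$.
\end{lem}

Choose a smooth, compactly supported $\chi$ with $0\le\chi\le\mathbf 1_G$ and $\EE\chi(\Gamma)\ge pe^{-\eta/2}$. For small $\vartheta>0$ put
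\[
\mathbf a(t,y)=\nabla_y\ln\bigl(\vartheta+\EE\chi(y+\sqrt{1-t}\,\Gamma)\bigr).
\]
This is F\"ollmer's drift \cite{F85,L13}. The diffusion with this drift and unit noise, started at $0$, has at time $1$ the density $(\chi+\vartheta)/(\EE\chi+\vartheta)$ relative to the Gaussian law. Its mean energy equals the relative entropy of this law, which is at most $\ln((1+\vartheta)/\EE\chi)$. Its mean squared distance from $G$ is $O(\vartheta)$. Since $\mathbf a$ is bounded and Lipschitz, the Euler scheme (\ref{eq:euler}) converges in mean square. The lemma follows by choosing first $\vartheta$ and then $Q$.

Such steering leaves errors in some intervals, while every spike must be correct. The following lemma allows us to remove the errors cheaply.

\begin{lem}\label{lem:smooth}
Let $Z$ be a L\'evy process with mean zero, variance one per unit time, and jumps of size at most $N^{-c}$. Let $\ell\le B$ and $x\ge\ln^{-2}N$. From $Z|_{[0,\ell]}$ one can compute a continuous piecewise linear $v$ with $v(0)=0$, $|v'|\le2\ln^4N$ and
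\[
\EE\int_0^\ell v'^2\le C(\ell/x^2)^2,
\]
such that $|Z-v|\le3x$ on $[0,\ell]$ with overwhelming probability. Here $C$ is an absolute constant. If $x\ge\ln^2N$, then $v=0$.
\end{lem}

Let $t_0=0$, and let $t_{i+1}$ be the first time after $t_i$ at which $|Z-Z(t_i)|\ge x$. Let $v$ interpolate $Z$ linearly at the $t_i\le\ell$ and be constant after the last of them. Then $|Z-v|\le3x$. If one of these gaps is shorter than $t_{\min}=x^2/\ln^2N$, put $v=0$ instead. For $x\ge\ln^2N$ we have $t_{\min}>\ell$, so $v=0$ in every case.

By Bernstein's maximal inequality, $\PP(t_1\le t)\le2e^{-x^2/(4t)}$ for $t\ge t_{\min}$. A first short gap must be among the first $1+\ell/t_{\min}$ gaps, so with overwhelming probability there is none. With $z=\ell/x^2$, the same bound gives
\[
\EE\bigl[x^2/t_1;\ t_{\min}\le t_1\le\ell\bigr]\le C\min(1,z^2).
\]
Since $\EE Z(\ell)^2=\ell$, the mean number of $i\ge0$ with $t_i\le\ell$ is at most $1+z$. Each gap is independent of the past and contributes at most $4x^2/(t_{i+1}-t_i)$ to $\int v'^2$. Thus $\EE\int v'^2\le C(1+z)\min(1,z^2)\le Cz^2$.

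\subsection{Steering and repair}\label{sub:steer}

\begin{lem}\label{lem:input}
There is a fixed sequence of $O(\ln\ln N)$ stages as in Lemma~\ref{lem:stage}, of total budget at most $H+4$, with the following property. With high probability, on every nominal interval of every peripheral neuron, the net input of these stages is uniformly within $\frac34\lambda+N^{-c}$ of $\mathcal S(\Delta)$.
\end{lem}

We use $Q$ steering stages of amplitude $\sigma/\sqrt Q$. They are followed by repair stages $i=1,\dots,i_*$, where $i_*=\lceil10\ln\ln N\rceil$, with amplitudes $s_i=4^{1-i}s_1$ and budgets $2^{-i}$. We first omit the error terms in (\ref{eq:ideal}).

The control on a nominal interval will depend only on its length and on the increments of the earlier processes $Z$ in that interval. The constants are chosen in the order $s_1$, $\mathcal D$, $m$, $\eta$, $Q$. None depends on $N$ or on the patterns.

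\emph{Repair.} Suppose that steering has produced, on a nominal interval, a net input within $\lambda/4$ of $W^\circ+v_0$. Here $W^\circ$ is within $\lambda/4$ of $\mathcal S(\Delta)$, and $v_0$ is Lipschitz with $v_0(0)=0$.

Repair stage $i$ uses the control $-v_{i-1}'/s_i$. It cancels $v_{i-1}$ and adds its own noise $s_iZ$. Apply Lemma~\ref{lem:smooth} to this $Z$ with
\[
x_i=\frac{2^{-i}\lambda}{12s_i}=\frac{2^i\lambda}{48s_1},
\]
and put $v_i=s_iv$. The remainder $s_iZ-v_i$ is at most $2^{-i}\lambda/4$. Since $\lambda\ge c/\ln N$, we have $v_{i_*}=0$. The final input is thus within $\frac34\lambda$ of $\mathcal S(\Delta)$.

The mean energy of stage $i+1$ on the interval is at most $C16^{-i}s_1^4\Delta^2\lambda^{-4}$. Fix $s_1$ so small that the $\nu$-integral of this bound is at most $2^{-i-2}$ for all $i\ge1$, which is half the budget. For the first repair stage to need at most half its budget as well, it suffices that
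\begin{equation}
\int\Bigl(\EE\int_0^\Delta v_0'^2\Bigr)d\nu\le s_1^2/2 .
\label{eq:need}
\end{equation}

\emph{Steering on rare lengths.} The total noise of the steering stages is $\sigma Z_0$, where $Z_0$ satisfies the assumptions of Lemma~\ref{lem:smooth}. For lengths outside a finite set $\mathcal D$ we use zero control. Let $Y^\circ$ be zero until $\Delta-\omega$, rise linearly to $5/4$ in time $\omega/2$, and then fall linearly to $1$. Its input $W^\circ=Y^\circ-\int f(Y^\circ)$ lies in $\mathcal S(\Delta)$ and has slope at most $C/\omega$.

Apply Lemma~\ref{lem:smooth} to $Z_0$ with $x=\lambda/(12\sigma)$, and put $v_0=\sigma v-W^\circ$. Then $\EE\int v_0'^2$ is bounded by a polynomial in $\Delta+1/\Delta$ that does not depend on $Q$. Fix $\mathcal D$ so large that the lengths outside it contribute at most $s_1^2/4$ to (\ref{eq:need}).

\emph{Steering on common lengths.} For $\Delta\in\mathcal D$, cut the interval into $m$ equal cells. For $y\in\mathbb R^m$ let $\Pi_y$ be the polygon starting at zero whose increments are the entries of $\sigma\sqrt{\Delta/m}\,y$. Then $\int\Pi_y'^2=\sigma^2|y|^2$. Let $G$ be the open set of $y$ for which $\Pi_y$ has distance less than $\lambda/4$ from $\mathcal S(\Delta)$. Polygons approximate Brownian paths uniformly, so $G$ has Gaussian measure at least $p(\Delta)/2$ for large $m$.

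Take the maps of Lemma~\ref{lem:foll}, with a common $Q$ for all $\Delta\in\mathcal D$. Let $\Pi_{y_q}$ interpolate the input of the first $q$ stages. In stage $q$, use the control whose values on the cells are the entries of $\mathbf a_q(y_{q-1})/\sqrt{Q\Delta/m}$. Its energy is $|\mathbf a_q|^2/(2Q)$. The vectors $y_q$ obey (\ref{eq:euler}), with normalized Poisson increments in place of $\Gamma_q$. These converge in law to Gaussian vectors and have bounded fourth moments. The expectations in Lemma~\ref{lem:foll} therefore change by $o(1)$.

Let $y^\circ$ be a nearest point to $y_Q$ in the closure of $G$, and put $W^\circ=\Pi_{y^\circ}$. The input equals $\Pi_{y_Q}$ plus $\sigma$ times the difference between $Z_0$ and its interpolating polygon. On each cell, apply Lemma~\ref{lem:smooth} to the increments of $Z_0$ with $x=\lambda/(24\sigma)$, and subtract from $v$ its chord. The resulting function $\bar v$ approximates that difference within $6x$, and subtracting chords does not increase $\int v'^2$. Put $v_0=\Pi_{y_Q}-\Pi_{y^\circ}+\sigma\bar v$. Then the input is within $\lambda/4$ of $W^\circ+v_0$, and
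\[
\EE\int v_0'^2\le\sigma^2(\eta+o(1))+C\sigma^2\Delta^2/(mx^4).
\]
Choose $m$ large and then $\eta<1$ small, so that this is less than $s_1^2/4$ for all $\Delta\in\mathcal D$. This establishes (\ref{eq:need}).

\emph{Budgets.} Give steering stage $q$ the budget
\[
K_q=\frac1Q+\int_{\mathcal D}\frac{\EE|\mathbf a_q(y_{q-1})|^2}{2Q}\,d\nu,
\]
computed with Gaussian increments. By Lemma~\ref{lem:foll}, $\sum_qK_q\le1+H+\ln2+\eta$. Together with the repair stages, the total budget is at most $H+4$.

If a control exceeds $\exp(\sqrt{\ln N})$ in modulus on a nominal interval, replace it there by zero. With overwhelming probability this never happens. Given $X_l$, the energies of a stage on different nominal intervals are independent and bounded by $N^{o(1)}$. By Hoeffding's inequality, their sum is within $T^{2/3}$ of its mean with overwhelming probability. By (\ref{eq:lln}), applied to finitely many functions, no budget is then exceeded.

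So Lemma~\ref{lem:stage} applies at every stage. The amplitudes have a bounded sum, so the omitted error terms add up to $O(N^{-c})$. This proves Lemma~\ref{lem:input}.

\subsection{Periodic responses with a margin}

Add to the drive of all peripheral neurons one number $\zeta$, uniform in $[0,1/N]$ and independent of everything else. Since $\lambda\ge c/\ln N$, Lemma~\ref{lem:tube} applies on every nominal interval for every such $\zeta$, with the pulses from neuron $1$ included.

\begin{lem}\label{lem:periodic}
With high probability, for each pattern, each peripheral neuron has a $T_0$-periodic response to the prescribed core trains that satisfies (N1)--(N3) with residual zero. Its spikes match the prescribed ones within $2\delta/3$.
\end{lem}

Start at a nominal time with $V\in[-Aw,Aw]$, and let $\hat V$ be $V$ plus the number of spikes fired so far. The $k$th spike occurs when $\hat V$ first reaches $k$. Compare two responses with ordered initial values and with $\zeta_2\ge\zeta_1$. The difference $D=\hat V_2-\hat V_1$ is continuous. As long as it has been nonnegative, the second response has fired at least as often as the first. Since $f$ is decreasing, this gives
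\begin{equation}
D'\ge\zeta_2-\zeta_1-\gamma_1D ,
\label{eq:mono}
\end{equation}
and the order is preserved.

By Lemma~\ref{lem:tube}, the map over one period sends $[-Aw,Aw]$ into itself, and all responses fire equally often in a period. This map is therefore nondecreasing in the initial value and in $\zeta$. It has a largest fixed point, which is nondecreasing in $\zeta$. Take the corresponding periodic response. Its spikes are within $2b\le2\delta/3$ of the prescribed ones. For two such responses $D$ is periodic, so (\ref{eq:mono}) gives $D\ge(\zeta_2-\zeta_1)/\gamma_1$ at all times.

For each reception time, the number of spikes fired by then is nondecreasing in $\zeta$ and takes at most two values. Over all neurons and patterns there are thus at most $N^3$ values of $\zeta$ at which one of these numbers jumps. With high probability $\zeta$ is more than $\zeta_0=N^{-7}$ away from them and from the ends of $[0,1/N]$. The responses for $\zeta$ and $\zeta\pm\zeta_0$ then have the same order of spikes and receptions.

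Comparison with $\zeta+\zeta_0$ gives $V(s^-)\le1-\zeta_0/\gamma_1$ at every reception, which is (N2). A nonnegative potential rises at speed at most $N$, so the next spike is at least $\zeta_0/(\gamma_1N)\ge\mu$ later. The response for $\zeta-\zeta_0$ fires its $k$th spike no later than the reception that follows the $k$th spike for $\zeta$. When it does, the response for $\zeta$ has $\hat V\ge k+\zeta_0/\gamma_1$. That reception therefore also comes at least $\mu$ after the spike. This gives (N1) and proves the lemma.

\subsection{Counting the connections}

For each pattern, the prescribed core trains and the periodic responses of the periphery form a near-solution, by Lemmas~\ref{lem:core} and~\ref{lem:periodic}. All couplings lie in $[-1,0]$. The drives are of order $TN^{3\xi/2}$ in the core and $\sqrt{T/\ln N}$ in the periphery. Lemma~\ref{lem:close} therefore applies, and every pattern is stored with precision $2\delta/3+1/N\le\delta$ and radius $N^{-30}$.

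The core neurons have $O(N^{1-2\xi}T\ln N)=o(M/\ln N)$ inputs in total. By Lemmas~\ref{lem:stage} and~\ref{lem:input}, a peripheral neuron has at most
\[
\frac{(H+4+o(1))\,T}{(1-\xi)(1-\alpha-7\xi)\ln N}
\]
inputs. Since $H$ does not depend on $\xi$, we may take $\xi$ so small that the network has at most $(H+5)M/((1-\alpha)\ln N)$ connections. Lemma~\ref{lem:prob} gives the stated bound.

Properties (a)--(c) hold by construction. Each neuron inspects fewer than $N$ candidates, and each tilt and each likelihood ratio takes polynomially many operations. This completes the proof of Theorem~\ref{thm:design}.

\section{Brief manual for sparse design}\label{sec:manual}

1) Fix the strengths and drives of Lemmas~\ref{lem:core} and~\ref{lem:input} and draw $\zeta$. This step does not use the patterns.

2) Take as the core those pool neurons whose trains are separated. Connect neuron $1$ weakly to all other neurons.

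3) For each core neuron and each stage, compute $\theta_j$ on every interspike interval and select inputs with the resulting tilt.

4) For each peripheral neuron, form the nominal intervals. Run the steering stages and then the repair stages of Section~\ref{sub:steer}.

5) Assign the fixed strengths to the selected inputs. No further tuning is needed for stability.

\section{Conclusions}\label{sec:concl}

\subsection{Summary}

We have bounded the number of connections needed to store long Poisson patterns, at a fixed timing tolerance, as stable orbits of a recurrent network. For synapses with $N^{o(1)}$ predetermined values, the upper and lower bounds agree to leading order as the tolerance becomes small. The upper bound is reached with inhibition alone, for any bounded positive delays and without hidden neurons. The designed networks have a small recurrent core and a driven periphery, like the numerical optimum in \cite{MT06}. We have shown that this structure suffices, not that every optimal network has it.

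\subsection{Perspectives}

The bounds leave a gap of order $\ln\ln(1/\delta)$ next to the leading term $\ln(1/\delta)$. Our lower bound does not cover couplings tuned with unlimited precision. Nor do our results determine the number of connections in the exact $L_1$-optimal networks of \cite{MT06}.

For biological networks, robustness is the most pressing question. We did not optimize the exponent in the basin radius, but our argument requires that sending and reception times keep their order, and this forces a radius that shrinks with $N$. How many more connections are needed if the patterns must survive noise of fixed size? And can a local rule that forms and removes synapses approach the same cost?

\end{document}
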